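# The many-channel density of transmission eigenvalues determines the barriers in a chain of chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the barriers in a chain of chaotic cavities can be identified from the density of transmission eigenvalues of the whole chain. To leading order in the number of channels, where the density obeys the series law of circuit theory, they can, up to their order. The chain may have any finite length, and each barrier may have any finite or summable sequence of transmission probabilities. The same method shows that a free convolution of any number of symmetric, finitely supported probability measures determines its factors within that class.

## I. INTRODUCTION

Phase-coherent conduction between two reservoirs is characterized by the transmission eigenvalues $T_n$. Their sum is the conductance in units of $2e^2/h$, and their higher power sums give the higher cumulants of the transferred charge [1]. In a contact of atomic size the individual $T_n$ can be extracted from experiment [2]. In a chaotic cavity they are random, and the reproducible quantity for many channels is their density $\rho(T)$.

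The computation of $\rho$ from the properties of the contacts is well understood. Brouwer and Beenakker [3] considered a cavity whose two leads contain barriers with transmission probabilities $\Gamma_j$. By summing the planar diagrams of an integral over the unitary group they reduced $\rho$ to a Dyson equation, which they solved for two identical barriers:

$$\rho(T)=\sum_{j=1}^{N}\frac{\Gamma_j(2-\Gamma_j)}{\pi(\Gamma_j^2-4\Gamma_jT+4T)\sqrt{T(1-T)}} .\tag{1.1}$$

Nazarov's circuit theory [4] gives an implicit equation for $\rho$ with any number of barriers in series. It has been applied to asymmetric cavities [5] and to arrays of identical junctions [6].

In Eq. (1.1) each $\Gamma_j<1$ produces its own pole at negative $T$, so the barrier can be recovered from the density. This suggests a question that appears not to have been asked. *Does $\rho$ still determine the barriers if they are unequal, and if their number is unknown?*

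This is a factorization problem for a kind of convolution. For ordinary convolution, factorization is not unique even among symmetric measures: the uniform distribution on six equidistant points splits into a two-point and a three-point distribution in two ways. The series law is closer to Voiculescu's free convolution [7]. There, finitely supported measures are known to be indecomposable [8,9], but Williams has shown that factorization into indecomposable measures is not unique in general [10]. Rajan's uniqueness theorem for tensor products of irreducible representations [11] is a relative in fixed dimension. It does not address the large-dimension limit.

In this paper we prove that the leading-order density determines all the barriers, up to their order, provided each has a finite or summable sequence of transmission probabilities. No genericity is assumed. We associate with each barrier a subgroup of a fundamental group, and turn an equality of densities into a linear relation between the indicator functions of these subgroups. A reflection symmetry common to all barriers then rules out every such relation.

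Two classical ideas enter. The first is the use of monodromy groups containing a full cycle, as in the work of Ritt [12] and Fried [13] on polynomials. Fried also used complex conjugation to exclude coincidences between indecomposable polynomials. The second is Schur's method of reducing powers modulo a prime [14]. The closest work in method is that of Pakovich and Muzychuk [15], who used Schur rings to study linear relations between the inverse branches of a single polynomial. Watanabe [16] has recently described free convolutions of atomic measures in terms of rational maps with real fibers, a property we also need.

Section II recalls the series law and states the theorem. The monodromy technique is set up in Sec. III, and the group-theoretical step is carried out in Sec. IV. We apply these to the chain in Sec. V and to free convolution in Sec. VI.

## II. BARRIERS IN SERIES

By a *barrier* we mean the following data:

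- a finite or infinite set of distinct transmission probabilities $\Gamma_n\in(0,1]$;
- multiplicities $m_n$, not necessarily integer, with $\inf m_n>0$;
- a tunnel conductance $\kappa\ge0$, which accounts for channels with $\Gamma\to0$.

We require $0<\kappa+\sum_n m_n\Gamma_n<\infty$. The barriers of Ref. [3] have finitely many $\Gamma_n$ and $\kappa=0$. The definition also covers tunnel junctions, and point contacts with infinitely many evanescent modes.

The *characteristic* of the barrier is

$$J(v)=\frac{\kappa v}{1-v^2}+\sum_n\frac{m_n\Gamma_n v}{1-(1-\Gamma_n)v^2}.\tag{2.1}$$

It determines the barrier. The poles at $v=(1-\Gamma_n)^{-1/2}\in(1,\infty]$ give $\Gamma_n$ and $m_n$, and the remainder gives $\kappa$. The function $J$ maps $(-1,1)$ increasingly onto $(-N,N)$. Here the number of channels $N$ equals $\sum_n m_n$ if $\kappa=0$, and is infinite if $\kappa>0$.

We write $v(w)$ for the solution of $J(v)=w$ near the origin, and define

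$$\theta(w)=\ln\frac{1+v(w)}{1-v(w)}.\tag{2.2}$$

A density of transmission eigenvalues likewise has a characteristic,

$$J_\rho(v)=\int_0^1 dT\,\frac{\rho(T)\,Tv}{1-(1-T)v^2},\tag{2.3}$$

and hence a function $\theta_\rho(w)$. To know $\theta_\rho$ is to know the moments $\int dT\rho(T)T^p$ for all $p\ge1$.

A *chain* consists of $k$ barriers, separated by cavities with independent scattering matrices from the circular ensemble. We also allow diffusive wires in series, of total dimensionless resistance $r\ge0$. Multiply all multiplicities and conductances by a large factor, and divide the density by the same factor. To leading order the density is given by the series law [4],

$$\theta_\rho(w)=2rw+\sum_{i=1}^k\theta_i(w).\tag{2.4}$$

(The current and phase of circuit theory are proportional to $iw$ and $i\theta$.) For a single cavity, Eq. (2.4) follows from the Dyson equation of Ref. [3], as we verify in App. A. We take Eq. (2.4) as the definition of the leading-order density. Everything that follows is exact.

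**Theorem.** *The function $w$ and the functions $\theta(w)$ of distinct barriers are linearly independent over the real numbers. Hence two chains with the same leading-order density have the same $r$ and consist of the same barriers, each occurring the same number of times.*

## III. MONODROMY TECHNIQUE

Consider finitely many functions $J_i$. Each is either the characteristic of a barrier or a nonempty finite sum of terms

$$c\left(\frac{v}{1-av}+\frac{v}{1+av}\right),\qquad c>0,\quad a\ \text{real}.\tag{3.1}$$

Every term of Eq. (2.1) also has this form. A finite sum is a rational function on the Riemann sphere. An infinite sum (2.1) is meromorphic on the sphere without the points $\pm1$, which we then exclude from its domain.

Since $\operatorname{Im}[v/(1-av)]=\operatorname{Im}v/|1-av|^2$, the imaginary parts of $J_i(v)$ and $v$ have the same sign. A real $w$ therefore has preimages only on the extended real axis. None of these is a critical point, because near a real critical point part of the upper half-plane would be mapped into the lower one.

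Let $\Delta$ be the half-disc $|w|\le C$, $\operatorname{Im}w\ge0$. We only use radii $C$ for which no $J_i$ has a critical value of modulus $C$. This excludes countably many radii. The boundary of $\Delta$ then contains no critical values, so $J_i^{-1}(\Delta)$ is a surface with boundary.

Let $X_i$ be the component of $J_i^{-1}(\Delta)$ that contains $v=0$. It is compact. This is obvious for rational $J_i$, and is proved in App. B for infinite sums. Thus $J_i:X_i\to\Delta$ is a branched covering of some finite degree $d_i$.

Let $Z$ be the finite set of branch points of all these coverings, and let $\Pi$ be the fundamental group of $\Delta\setminus Z$ with base point $0$. We read products of loops from right to left. By lifting of paths, $\Pi$ permutes the $d_i$ zeros of $J_i$ in $X_i$. The loops whose lift from $v=0$ returns to $v=0$ form a subgroup $H_i$ of index $d_i$. We denote its indicator function by $\chi_i$. These subgroups obey three rules.

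**Rule 1.** *The loop $\gamma$ around the boundary of $\Delta$ permutes the cosets of $H_i$ in a single cycle.*

The zeros of $J_i$ lie on the boundary of $X_i$, so it suffices to show that this boundary is connected. The complement of $X_i$ in the sphere consists of one Jordan domain for each boundary curve. One of these domains contains the lower half-plane. Any other would lie in the upper half-plane, where $J_i$ is holomorphic with positive imaginary part. The maximum principle would give $|J_i|\le C$ in that domain, which would therefore belong to $X_i$. So there is only one boundary curve.

**Rule 2.** *There is an automorphism $\sigma$ of $\Pi$ with $\sigma(\gamma)=\gamma^{-1}$ and $\sigma(H_i)=H_i$ for all $i$.*

We have $J_i(-\bar v)=-\overline{J_i(v)}$. The reflection $w\to-\bar w$ therefore preserves $Z$, and lifts to a reflection of each $X_i$ that fixes $v=0$. It reverses $\gamma$ and induces the required automorphism.

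**Rule 3.** *If $H_i=H_j$ for arbitrarily large $C$, then $J_i(v)=J_j(\alpha v)$ for some $\alpha>0$.*

Coverings with equal subgroups are isomorphic, and the isomorphism extends over the points above $Z$. For each such $C$ we thus have a homeomorphism $f:X_i\to X_j$, conformal in the interior, with $f(0)=0$ and $J_j\circ f=J_i$. Near the origin $f=v_j\circ J_i$, so the maps for different $C$ agree.

The interiors of $X_i$ and $X_j$ exhaust the upper half-plane as $C\to\infty$, because $J_i$ and $J_j$ are bounded on the segment from $0$ to any of its points. Hence $f$ extends to a conformal automorphism of the half-plane, which is a Möbius transformation. Since $f$ is odd and $f(0)=0$, it equals $\alpha v$.

As an example, take $N$ channels with the same $\Gamma<1$. The only branch point in the upper half-plane is $w=\tfrac12iN\Gamma/\sqrt{1-\Gamma}$. For large $C$ we have $d=2$, and $H$ consists of the loops that wind around this point an even number of times. Barriers with different branch points are easily told apart. The difficulty is that many barriers of higher degree can share all their branch points, so that singularities might cancel in a linear combination.

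## IV. INDEPENDENCE OF SYMMETRIC SUBGROUPS

In this section $\Pi$ is any group, $\gamma$ is an element of $\Pi$, and $\sigma$ is an automorphism with $\sigma(\gamma)=\gamma^{-1}$. We call a subgroup $H$ of finite index *symmetric* if $\gamma$ permutes its cosets in a single cycle and $\sigma(H)=H$.

**Proposition.** *The indicator functions of distinct symmetric subgroups are linearly independent.*

The condition involving $\sigma$ is essential. Take the symmetry group of a square, with $\gamma$ the rotation by $\pi/2$. It has two subgroups $K$ of order four that contain reflections, and each contains two reflection subgroups $H,H'$ of order two. The function $\chi_H+\chi_{H'}-\chi_K$ is the same for both choices of $K$, although $\gamma$ permutes the cosets of each of the six subgroups in a single cycle.

### A. Reduction to subgroups of equal index

Suppose that $\sum_ic_i\chi_i=0$, with all $c_i\neq0$. Label the coset $\gamma^aH_i$ by $a\in\mathbb Z_{d_i}$, and let $\pi_i(g)$ be the permutation of the labels induced by $g$. Then

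$$\pi_i(\gamma)a=a+1,\qquad \pi_i(\sigma g)(-a)=-\pi_i(g)a.\tag{4.1}$$

Let $d$ be the largest index, and put $\zeta=e^{2\pi i/d}$. We have $\chi_i(\gamma^{-a}g)=1$ precisely if $a\equiv\pi_i(g)0 \pmod{d_i}$. Evaluate the relation at $\gamma^{-a}g$, multiply by $\zeta^a$, and sum over $0\le a<\prod_id_i$. A subgroup with $d_i<d$ gives a vanishing geometric sum. What remains is

$$\sum_{i:\,d_i=d}c_i\phi_i(g)=0,\qquad \phi_i(g)=\zeta^{\pi_i(g)0}.\tag{4.2}$$

The $\phi_i$ are distinct, since $\phi_i=1$ exactly on $H_i$. All equal $1$ at the identity, so no two are proportional.

The $\phi_i$ are functions on a finite quotient of $\Pi$, over which we may average. Fix two subgroups $H_i\ne H_j$ of index $d$, and let $D\subset\mathbb Z_d$ be the orbit of $0$ under $\pi_i(H_j)$. For a subset $A$ of $\mathbb Z_d$ we define $\hat A(k)=\sum_{x\in A}\zeta^{kx}$. Writing $g=\gamma^ah$ with $h\in H_j$ gives $\phi_i(g)\overline{\phi_j(g)}=\phi_i(h)$, and hence

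$$\langle\phi_i\bar\phi_j\rangle=\hat D(1)/|D|.\tag{4.3}$$

We will show that

$$\hat D(1)\ne0\quad\Longrightarrow\quad d\text{ is even and }H_j=\gamma^{d/2}H_i\gamma^{-d/2}.\tag{4.4}$$

Each $\phi_i$ is then orthogonal to all the others, with at most one exception. The $\phi_i$ thus fall into mutually orthogonal sets of one or two non-proportional functions. They are therefore linearly independent, which contradicts Eq. (4.2) and proves the proposition.

### B. Removal of the odd primes

Call a function $A$ on $\mathbb Z_d$ *invariant* if it is constant on the orbits of $\pi_i(H_j)$. We identify sets with their indicator functions. Let $\mathsf A$ be the circulant matrix $\mathsf A_{ab}=A(a-b)$, and let $P_i(g)$ be the permutation matrix of $\pi_i(g)$. Invariance of $A$ is equivalent to

$$P_i(g)\,\mathsf A=\mathsf A\,P_j(g)\quad\text{for all }g.\tag{4.5}$$

Indeed, Eq. (4.5) says that $A(\pi_i(g)a-\pi_j(g)b)=A(a-b)$. Taking $b=0$ and $g\in H_j$ gives invariance. Conversely, put $b'=\pi_j(g)b$. Then $h=\gamma^{-b'}g\gamma^b$ lies in $H_j$, and $\pi_i(h)$ maps $a-b$ to $\pi_i(g)a-b'$.

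We now use the symmetry. By Eq. (4.1) and $\sigma(H_j)=H_j$, the function $A(-x)$ is invariant whenever $A(x)$ is. Its matrix is $\mathsf A^{\rm T}$. Transposing Eq. (4.5) for this matrix, and replacing $g$ by $g^{-1}$, gives

$$P_j(g)\,\mathsf A=\mathsf A\,P_i(g).\tag{4.6}$$

It follows that every *odd* power of $\mathsf A$ satisfies Eq. (4.5).

For a set $A$ we have $\mathsf A=\sum_{x\in A}\mathsf S^x$, where $\mathsf S=P_i(\gamma)=P_j(\gamma)$ is the cyclic shift. For a prime $p$ this gives $\mathsf A^p\equiv\sum_{x\in A}\mathsf S^{px}\pmod p$. Therefore, if $A$ is an invariant set and $p$ an odd prime,

$$n_A(y)=\#\{x\in A:\ px=y\}\quad\text{is invariant modulo }p.\tag{4.7}$$

Apply this first to $A=D$, with $p$ not dividing $d$. Then $pD$ is an invariant set that contains $0$ and has the same size as $D$, so $pD=D$. Every unit of $\mathbb Z_d$ is represented by a product of such primes. Hence $D$ is a union of *layers* $L_e$, where $L_e$ is the set of elements of order $e$.

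Now let $A=\sum_{e|d}a_eL_e$, with $a_e\in\{0,1\}$, be any invariant union of layers with $\hat A(1)\neq0$. Let $p$ be an odd prime dividing $d$. If $p\nmid e$, multiplication by $p$ maps $L_e$ one-to-one onto itself, and maps $L_{pe}$ onto $L_e$ with $p-1$ preimages per point. If $p\mid e$, it maps $L_{pe}$ onto $L_e$ with $p$ preimages per point. Thus

$$n_A\equiv\sum_{p\nmid e}(a_e-a_{pe})L_e\pmod p.\tag{4.8}$$

Let $A_\pm$ be the union of the layers with coefficient $\pm1$ in Eq. (4.8). The numbers $0,1,-1$ are distinct modulo $p$, so $A_+$ and $A_-$ are both invariant.

The number $\hat L_e(1)$ is the sum of the primitive $e$-th roots of unity, which is the Möbius function of $e$. Hence $\hat L_{pe}(1)$ equals $-\hat L_e(1)$ if $p\nmid e$, and vanishes if $p\mid e$. This gives

$$\hat A_+(1)-\hat A_-(1)=\hat A(1)\neq0.\tag{4.9}$$

We may therefore replace $A$ by one of the sets $A_\pm$, and still have $\hat A(1)\ne0$. The replacement removes the prime $p$ from the orders of the elements and introduces no new prime.

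Assume that $\hat D(1)\ne0$. Starting from $D$ and treating the odd primes in turn, we arrive at an invariant set

$$Y=a_1L_1+a_2L_2+a_4L_4+a_8L_8+\cdots,\qquad \hat Y(1)\neq0,\tag{4.10}$$

where $a_e=0$ if $e\nmid d$.

### C. The prime two

We have $\hat L_1(k)=1$. For $e=2,4,8,\ldots$ dividing $d$, the number $\hat L_e(k)$ equals $e/2$ if $k\equiv0$, equals $-e/2$ if $k\equiv e/2 \pmod e$, and vanishes otherwise. The condition $\hat Y(1)\ne0$ thus means that $a_1+a_2=1$. With the signs $\epsilon=a_1-a_2$ and $\epsilon'=1-2a_4$, we find

$$\hat Y(k)=\epsilon\quad(k\text{ odd}),\qquad \hat Y(k)\equiv\epsilon'\pmod 4\quad(k\text{ even}).\tag{4.11}$$

Put $s=0$ if $\epsilon=\epsilon'$, and $s=d/2$ otherwise. In the second case $a_2$ or $a_4$ is nonzero, so $d$ is even.

The vector $u_k$ with entries $\zeta^{-ka}$ is an eigenvector of $\mathsf Y$ with eigenvalue $\hat Y(k)$. Let $W$ be the eigenspace of $\mathsf Y^2$ with eigenvalue $1$. It is spanned by the $u_k$ with $\hat Y(k)=\pm1$. On these vectors the congruence in Eq. (4.11) is an equality, so

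$$\mathsf Y=\epsilon'\,\mathsf S^s\quad\text{on }W.\tag{4.12}$$

By Eqs. (4.5) and (4.6), $\mathsf Y^2$ commutes with $P_j(g)$. Hence $W$ contains $P_j(g)u_1$ as well as $u_1$. Applying Eq. (4.5) for $\mathsf Y$ to $u_1$ now gives

$$P_i(g)\,\mathsf S^su_1=\mathsf S^sP_j(g)\,u_1.\tag{4.13}$$

The entries of $u_1$ are distinct, so the two permutation matrices are equal. This means that $\pi_j(g)=\pi_i(\gamma^{-s}g\gamma^s)$, and hence $H_j=\gamma^sH_i\gamma^{-s}$. Since $H_j\neq H_i$, we have $s=d/2$. This proves Eq. (4.4), and with it the proposition.

## V. APPLICATION TO A CHAIN OF CAVITIES

### A. Uniqueness of the barriers

To prove the theorem, suppose that distinct barriers satisfy

$$c_0w+\sum_{i\ge1}c_i\theta_i(w)=0\tag{5.1}$$

near $w=0$, with real coefficients.

We first choose the radius $C$. If $J_i(v)=J_j(\alpha v)$ with $\alpha<1$, then $N_i=J_j(\alpha)<N_j$. The case $\alpha>1$ follows by exchanging $i$ and $j$. By rule 3, distinct barriers with the same $N$, finite or infinite, therefore have distinct subgroups for all large $C$.

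Next apply rule 3 to $J_i$ and the function $v$, whose subgroup is $\Pi$. It shows that $H_i\neq\Pi$ for all large $C$ if $N_i=\infty$. We fix a radius $C$ that has both properties and exceeds all finite $N_i$.

Take a loop $g\in\Pi$ and a point $t\in[0,C)$ different from all $N_i$. Continue Eq. (5.1) analytically along $g$ and then along the segment $[0,t]$, with the path pushed into the upper half-plane except at its end points. Each $v_i$ stays in the upper half-plane. There the logarithm (2.2) is analytic, with imaginary part between $0$ and $\pi$.

At the end of the path, $v_i$ lies on the extended real axis and differs from $\pm1$. Then $\operatorname{Im}\theta_i=0$ if $|v_i|<1$, and $\operatorname{Im}\theta_i=\pi$ otherwise. The equation $J_i(v)=t$ has a solution in $(-1,1)$ only if $t<N_i$. That solution is unique, and it is the end point of the lift of $[0,t]$ from $v=0$. Consequently $|v_i|<1$ if and only if $t<N_i$ and $g\in H_i$. The imaginary part of Eq. (5.1) becomes

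$$\sum_{i:\,N_i>t}c_i\chi_i(g)=\sum_{i\ge1}c_i .\tag{5.2}$$

Subtracting these equations for $t$ just below and just above a finite value $N$ gives

$$\sum_{i:\,N_i=N}c_i\chi_i=0.\tag{5.3}$$

The subgroups in this sum are distinct, and they are symmetric by rules 1 and 2. By the proposition, $c_i=0$ whenever $N_i$ is finite.

What is left of Eq. (5.2) is a relation between the $\chi_i$ with $N_i=\infty$ and the constant function $1$, which is the indicator of $\Pi$. These subgroups are again distinct and symmetric, so the remaining $c_i$ vanish. Finally Eq. (5.1) gives $c_0=0$. This proves the linear independence. The statement about chains follows on subtracting the two equations (2.4).

Part of the information can be read off directly. The same argument with the trivial loop shows that, on continuation just above the positive real axis,

$$\operatorname{Im}\theta_\rho(t+i0)=\pi\times(\text{number of barriers with fewer than }t\text{ channels}).\tag{5.4}$$

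For a single cavity, Ref. [3] expresses the weak-localization correction and the variance of the conductance through the sums $\sum_j\Gamma_j^p$ of each lead separately. By the theorem, both of these order-one quantities are fixed by the leading-order density and the symmetry class.

### B. A finite number of moments

If all characteristics are rational and $r=0$, finitely many moments suffice. List the barriers of two chains together, with repetitions, and let $\delta_i$ be the degrees of their characteristics. *The two chains have the same barriers if their first $K$ moments agree, where*

$$2K\ \ge\ \Big(\prod_i\delta_i\Big)\sum_i\frac1{\delta_i}.\tag{5.5}$$

To see this, let $\rho$ and $\rho'$ be the two densities, and consider

$$\Phi=e^{\theta_\rho-\theta_{\rho'}}=\prod_i\left(\frac{1+v_i}{1-v_i}\right)^{\pm1}.\tag{5.6}$$

The $v_i$ are meromorphic on a compact Riemann surface with $\delta\le\prod_i\delta_i$ sheets over the $w$-plane. On this surface $v_i$ has degree $\delta/\delta_i$, so $\Phi$ has degree at most $2K$. By Eq. (2.3), agreement of $K$ moments gives $\Phi-1={\cal O}(w^{2K+1})$. Hence $\Phi\equiv1$, and the theorem applies.

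For example, among single cavities with $\kappa=0$ and at most $q$ distinct transmission probabilities per barrier, $16q^3$ moments identify both barriers. We do not claim that this number is optimal.

### C. What the density does not determine

The order of the barriers does not enter Eq. (2.4), so it cannot be recovered. Some restriction on the elements is also necessary. If an arbitrary continuous density were admitted as a barrier, a whole chain could be counted as a single element.

Nor does the theorem extend to networks with parallel branches. The density (1.1) is additive in the channels. Two symmetric cavities in parallel therefore have the same density as one symmetric cavity whose barriers combine the channels of both.

## VI. APPLICATION TO FREE CONVOLUTION

Let $\mu$ be a finitely supported probability measure on the real line. Define

$$J(v)=\int\frac{v\,\mu(dx)}{1-xv},\qquad R(w)=\frac1{v(w)}-\frac1w ,\tag{6.1}$$

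with $v(w)$ the inverse of $J$ near the origin. The $R$-transform of a free convolution $\mu_1\boxplus\cdots\boxplus\mu_k$ is the sum of the $R$-transforms of the factors [7]. If $\mu$ is symmetric about the origin, then $J$ is a finite sum of terms (3.1).

**Corollary.** *The $R$-transforms of distinct symmetric, finitely supported probability measures, other than the point mass at $0$, are linearly independent. Hence two free convolutions of such measures are equal only if they have the same factors, up to order.*

For the proof, note that $J'(0)=1$ for every probability measure. This forces $\alpha=1$ in rule 3. For large $C$ the subgroups $H_i$ are therefore distinct from each other and from $\Pi$, which belongs to the point mass.

Continue a relation $\sum_ic_iR_i=0$ along a loop $g$. The continued function $1/v_i$ has a simple pole at $w=0$ with residue $1$ if $g\in H_i$, and is regular there otherwise. Taking residues gives $\sum_ic_i[\chi_i(g)-1]=0$. By the proposition, all $c_i$ vanish.

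In terms of matrices, consider $\sum_iU_iA_iV_i$, with independent Haar-distributed unitary matrices $U_i$, $V_i$ and fixed square matrices $A_i$. In the limit of large dimension, its symmetrized distribution of singular values is the free convolution of those of the $A_i$ [17]. Suppose that the limiting distributions of the summands are finitely supported and not concentrated at $0$. Then they, and their number, are determined by that of the sum.

The symmetry assumption cannot be dropped, because the relation in the group of the square (Sec. IV) is realized by measures. The same group underlies the reducible pair of quartic polynomials of Davenport, Lewis, and Schinzel [18]. Put $F_{b,c}(z)=z-b/(z-c)$, and consider the two triples

$$\{F_{16,0}\circ F_{16,0},\ F_{16,0}\circ F_{1,0},\ F_{25,0}\},\qquad\{F_{25,0}\circ F_{4,3},\ F_{25,0}\circ F_{4,-3},\ F_{16,0}\}.\tag{6.2}$$

Each of these functions $F$ is the reciprocal Cauchy transform of a finitely supported probability measure of mean zero, with $R(w)=F^{-1}(1/w)-1/w$. For small $w>0$, let $y$ and $y'$ be the positive solutions of $y-16/y=y'-25/y'=1/w$. The two sums of $R$-transforms agree because

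$$\sqrt{y^2+64}+\sqrt{y^2+4}=\sqrt{(y'-3)^2+16}+\sqrt{(y'+3)^2+16},\tag{6.3}$$

both sides having the square $4yy'+100$. The first two measures of the second triple are not symmetric.

## VII. SUMMARY

We have shown that the leading-order density of transmission eigenvalues, as given by the series law, identifies the elements of a chain. It fixes the number of barriers, the transmission probabilities and multiplicities in each, and the total resistance of the diffusive segments. This holds for all barriers with a finite or summable sequence of transmission probabilities. If the characteristics are rational and there are no diffusive segments, an explicit finite number of moments distinguishes any two chains with different barriers.

The proof rests on the linear independence of the indicator functions of symmetric subgroups. The same fact gives unique factorization, with any number of factors, for free convolutions of symmetric, finitely supported measures.

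## APPENDIX A: SERIES LAW FROM THE DYSON EQUATION

Consider one cavity with $M=N_1+N_2$ channels. We write the equations of Sec. VI C of Ref. [3] in a basis in which the barriers are diagonal.

To channel $j$ belongs a $2\times2$ matrix $\mathbf X_j$ with diagonal elements $\sqrt{1-\Gamma_j}$. Its only nonzero off-diagonal element is $z^{-1/2}\Gamma_j$, in position $21$ for lead 1 and in position $12$ for lead 2. The self-energy $\Sigma$ is an off-diagonal $2\times2$ matrix. Let $\mathbf P$ be the off-diagonal part of $\sum_j\mathbf X_j(1-\Sigma\mathbf X_j)^{-1}$. The equations are

$$\Sigma=\mathbf P\,h(\mathbf P^2),\qquad h(x)=\frac{\sqrt{M^2+4x}-M}{2x},\tag{A1}$$

$$\int dT\,\frac{\rho(T)\,T}{z-T}=z^{-1/2}\sum_{j\le N_1}\Gamma_j\big[(1-\Sigma\mathbf X_j)^{-1}\Sigma\big]_{12}.\tag{A2}$$

Put $z^{-1/2}=is$, $\Sigma_{12}=ia$, and $\Sigma_{21}=ib$, where $s$ is small and $a,b={\cal O}(s)$. Define

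$$A=\sum_{j\le N_1}\frac{\Gamma_j}{1+(1-\Gamma_j)ab+\Gamma_jsa},\qquad B=\sum_{j>N_1}\frac{\Gamma_j}{1+(1-\Gamma_j)ab+\Gamma_jsb}.\tag{A3}$$

Since $xh^2+Mh=1$, Eq. (A1) gives $\mathbf P=M\Sigma/(1+ab)$. The two components of this equation read

$$Aa(1+sa)=B(s-a),\qquad Bb(1+sb)=A(s-b).\tag{A4}$$

Their product gives $s=(a+b)/(1-ab)$, and then either one gives $aA=bB$.

Now define $\theta$, $\theta_1$, and $\theta_2$ by

$$\sinh\frac\theta2=s,\qquad\sinh\frac{\theta_1}2=a\sqrt{\frac{1+b^2}{1-a^2b^2}},\qquad\sinh\frac{\theta_2}2=b\sqrt{\frac{1+a^2}{1-a^2b^2}}.\tag{A5}$$

The addition formula shows that $\theta=\theta_1+\theta_2$. The denominators in Eq. (A3) equal $(1+ab)[1+\Gamma_j\sinh^2(\theta_i/2)]$ in lead $i$. Evaluating the characteristics at $v=\tanh(\theta_i/2)$ gives

$$J_1=aA\cosh(\theta/2)=bB\cosh(\theta/2)=J_2.\tag{A6}$$

The right-hand side of Eq. (A2) equals $-saA$, so $J_\rho$ takes the same value at $v=\tanh(\theta/2)$. This is Eq. (2.4) for $k=2$ and $r=0$.

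## APPENDIX B: BARRIERS WITH INFINITELY MANY CHANNELS

We show that the surface $X$ of Sec. III is compact if the sum (2.1) is infinite. Write $v=\tanh(\theta/2)$, with $\theta$ defined modulo $2\pi i$. The excluded points $v=\pm1$ correspond to $\operatorname{Re}\theta\to\pm\infty$. Put

$$y=\cosh\theta,\qquad t_n=\frac{y}{y-1+2/\Gamma_n},\qquad Q=\tfrac12\kappa y+\sum_nm_nt_n.\tag{B1}$$

Then

$$J=Q\tanh\theta,\qquad\frac{dJ}{d\theta}=Q-\tanh^2\theta\sum_nm_nt_n^2.\tag{B2}$$

Let $|\operatorname{Re}\theta|\to\infty$ within the set $|J|\le C$, so that eventually $|Q|\le2C$. The imaginary parts of $y$ and of all $t_n$ have the same sign. Hence $\sum_nm_n|\operatorname{Im}t_n|\le2C$, and

$$\operatorname{Re}\sum_nm_nt_n^2\ \ge\ \sum_nm_n|t_n|^2-\frac{8C^2}{\inf m_n}.\tag{B3}$$

The right-hand side diverges, because each of the infinitely many $t_n$ tends to $1$. There is therefore a number $\Lambda>0$ such that $|dJ/d\theta|\ge1$ wherever $|J|\le C$ and $|\operatorname{Re}\theta|\ge\Lambda$.

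Take a point of $J^{-1}(\Delta)$ with $|\operatorname{Re}\theta|>\Lambda+2C$. Every segment in the convex set $\Delta$ that starts at its image lifts to a path of length at most $2C$, which stays in $|\operatorname{Re}\theta|>\Lambda$. These lifts define a branch of the inverse function on all of $\Delta$. The image of this branch is compact, connected, and open in $J^{-1}(\Delta)$. It is therefore the component of the chosen point, and it does not contain $\theta=0$. Hence $X$ lies in $|\operatorname{Re}\theta|\le\Lambda+2C$ and, being closed, is compact.

## REFERENCES

[1] L. S. Levitov and G. B. Lesovik, JETP Lett. **58**, 230 (1993).

[2] E. Scheer, P. Joyez, D. Esteve, C. Urbina, and M. H. Devoret, Phys. Rev. Lett. **78**, 3535 (1997).

[3] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996).

[4] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); in *Quantum Dynamics of Submicron Structures*, edited by H. A. Cerdeira, B. Kramer, and G. Schön (Kluwer, Dordrecht, 1995), cond-mat/9410011.

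[5] O. M. Bulashenko, J. Stat. Mech. P08013 (2005), cond-mat/0403388.

[6] M. Vanević and W. Belzig, Europhys. Lett. **75**, 604 (2006), cond-mat/0605329.

[7] D. Voiculescu, J. Funct. Anal. **66**, 323 (1986).

[8] G. P. Chistyakov and F. Götze, Cent. Eur. J. Math. **9**, 997 (2011), math/0508245.

[9] H. Bercovici and J.-C. Wang, Indiana Univ. Math. J. **57**, 2601 (2008), arXiv:0710.1295.

[10] J. D. Williams, Ann. Probab. **40**, 2236 (2012), arXiv:1009.4955.

[11] C. S. Rajan, Ann. Math. **160**, 683 (2004).

[12] J. F. Ritt, Trans. Amer. Math. Soc. **23**, 51 (1922).

[13] M. Fried, Illinois J. Math. **17**, 128 (1973).

[14] H. Wielandt, *Finite Permutation Groups* (Academic, New York, 1964), Chap. IV.

[15] F. Pakovich and M. Muzychuk, Proc. London Math. Soc. **99**, 633 (2009), arXiv:0710.4085.

[16] Y. Watanabe, preprint, arXiv:2611.29381, Sec. 10.2.

[17] U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000); D. Voiculescu, Invent. Math. **104**, 201 (1991).

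[18] H. Davenport, D. J. Lewis, and A. Schinzel, Quart. J. Math. Oxford **12**, 304 (1961).
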